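# Covariate Shift Adaptation Without Derivative Vanishing: A Sharp Fourth-Order Bound and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, one usually estimates a density ratio and then minimizes a weighted empirical risk. Yu, Zhou and Liu showed that the ratio error enters the excess risk at the fourth order if a mixed derivative of the risk vanishes, and verified this condition for the well-specified square loss. We remove the condition and allow any conditional law of the labels. After one residual correction, the ratio error contributes $\epsilon_1^4/n$ to the excess risk, where $\epsilon_1$ is a multiscale norm of the error. This term cannot be improved.

For $\beta$-Hölder ratios in dimension $d$, we obtain the minimax rates. With the square or logistic loss, the rate is $n^{-2\beta/(d-2\beta)}$ for $\beta<d/4$, and the no-shift rate is attained for $\beta>d/4$. No target sample is needed. With the hinge loss, the rate is $n^{-\beta/(d-\beta)}$ and the threshold is $d/3$. In contrast, every method that outputs a member of the hypothesis class needs $\beta\ge d/2$ to attain the no-shift rate.

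## 1 Introduction

Classical learning guarantees require the training and test data to share one distribution. *Covariate shift* relaxes this requirement by letting the input distribution change while the conditional law of the label stays fixed (Shimodaira, 2000). The standard remedy has two steps: *density ratio estimation* (DRE), followed by *importance-weighted empirical risk minimization* (IWERM).

Yu, Zhou and Liu (2026) studied how the error of the first step affects the second. Under their *derivative vanishing* property the effect has order four, so a ratio estimator converging at rate $n^{-1/4}$ is compatible with an excess risk of order $1/n$. They verify the property for the square loss when the hypothesis class contains the regression function, and they leave the logistic and hinge losses open. With a bounded ratio, however, a well-specified model can already be learned without weights. Weighting matters most under misspecification, where the derivative generally does not vanish.

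We therefore ask: *what does an unknown density ratio cost when nothing is assumed about the labels?*

The answer rests on one observation. A ratio error can mislead IWERM only through its correlation with the residual. But the part of the residual that takes part in this correlation can also be used to improve the predictor. A small step along a noisy, unbiased estimate of that part gains more than the ratio error loses. This works even at resolutions much finer than the spacing of the sample, where the ratio cannot be estimated.

We make three contributions.

1. We prove a fourth-order bound without derivative vanishing (Theorem 1). It gives the no-shift rate for every ratio class whose Kolmogorov widths are $O(k^{-s})$ with $s>1/4$ (Corollary 1).
2. We determine the minimax rates for Hölder ratios under the square, logistic and hinge losses (Theorems 2–4).
3. We show that for $\beta<d/2$, every learner with output in the hypothesis class is polynomially slower (Theorem 4). This includes IWERM with any weights and doubly robust risk minimization.

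| Loss | Minimax rate below the threshold | No-shift rate attained for | Lower bound for outputs in $\mathcal H$ |
|---|---|---|---|
| square, logistic | $n^{-2\beta/(d-2\beta)}$ | $\beta>d/4$ | $n^{-2\beta/d-o(1)}$ |
| hinge | $n^{-\beta/(d-\beta)}$ | $\beta\ge d/3$ | $n^{-\beta/d-o(1)}$ |

## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be a known probability measure on the input space $\mathcal X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $\|\cdot\|_\infty$ for the essential supremum norm. Fix $A\ge6$. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $A$, and on $\beta,d$ when these appear.

### 2.2 Covariate Shift Adaptation

The source and target inputs have $\mu$-densities $p_s$ and $p_t=g_0p_s$, and they share the conditional law of $y$ given $x$. For a predictor $f$ and a weight function $g$, put

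$$L(f,g)=\mathbb E_s[g(x)\ell(f(x),y)],\qquad L_t(f)=L(f,g_0),\qquad \mathcal E(f)=L_t(f)-\inf_{h\in\mathcal H}L_t(h).$$

Hypotheses map $\mathcal X$ to $[-1,1]$. The learner may output a function $\hat f$ outside $\mathcal H$, and we bound its expected excess risk $\mathbb E\,\mathcal E(\hat f)$.

Upper bounds are stated for $2\le|\mathcal H|<\infty$. An infinite class can be replaced by a $1/n$-net in $L_1(\mu)$ at a cost of $C/n$. For the sigmoid-linear class of Yu et al., this gives $\log|\mathcal H|=O(d\log n)$.

### 2.3 A Corrected Two-Step Approach

Algorithm 1 runs IWERM, selects a competitor $h$, and corrects the midpoint of the two hypotheses. It uses a corrected midpoint $F_h$ and a statistic $Z_h$ that estimates the resulting gain. Both may depend on $\hat h$, and both are specified in the proofs.

**Algorithm 1** (Corrected two-step meta algorithm)

**Input:** $n$ labeled source points and a weight function $\hat g$ independent of them.

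1. Split the sample into $S_1,S_2,S_3$, each of size $\lfloor n/3\rfloor$. Let $M$ be the least odd integer at least $5+2\log_2|\mathcal H|$, and let $m=\lfloor n/(9M)\rfloor$.
2. Let $\hat h\in\mathcal H$ minimize the $\hat g$-weighted empirical risk on $S_1$. Let $\hat\Delta(h)\ge0$ be that risk at $h$ minus its minimum.
3. Let $\hat B(h)$ be the median of $Z_h$ over $M$ disjoint blocks of $3m$ points of $S_2$.
4. Choose $\tilde h\in\arg\min_h\{\hat\Delta(h)-\hat B(h)\}$.
5. **Return** $\hat f=F_{\tilde h}$, computed from $S_3$.

When $m$ is bounded by a constant, any hypothesis satisfies our upper bounds. We therefore take $m$ to be large.

## 3 Main Results

**Assumption 1** (Bounded densities). *The functions $p_s$, $g_0$ and $\hat g$ take values in $[1/A,A]$.*

**Assumption 2** (Curved loss). *For every $y$, the function $\ell(\cdot,y)$ has an $A$-Lipschitz derivative $\ell'$ on $\mathbb R$. On $[-1,1]$ it is $(1/A)$-strongly convex, and $|\ell|,|\ell'|\le A$.*

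Assumption 2 holds for $(a-y)^2$ with $|y|\le1$ and for $\log(1+e^{-ay})$ with $y=\pm1$.

**Definition 1** (Size of the DRE error). *Let $W_1,\dots,W_J$ be linear spaces of bounded functions with $\dim W_j\le k_j$, where $k_j\ge1$. Let $a_1,\dots,a_J>0$. Suppose that*

$$g_0-\hat g=w_0+\sum_{j=1}^Jw_j,\qquad \|w_0\|\le\epsilon_0,\qquad w_j\in W_j,\quad\|w_j\|_\infty\le a_j\quad(j\ge1).$$

*We set $\bar a=\sum_ja_j$ and $\epsilon_1=\sum_ja_jk_j^{1/4}$.*

The learner knows $W_j$, $k_j$ and $a_j$, but need not know $\epsilon_0$. For polynomial spaces on $[0,1]^d$, the quantity $\epsilon_1$ measures $d/4$ derivatives of the error.

**Theorem 1.** *Under Assumptions 1 and 2, there is $c>0$ with the following property. Suppose that either*

*(a) $\epsilon_1\le c$, or*

*(b) $\bar a\le c$ and $\dim\operatorname{span}(W_{j_1}\cdots W_{j_l})\le A^l\max_ik_{j_i}$ for all $j_1,\dots,j_l$, where products are pointwise.*

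*Then, for every conditional law of the labels, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le C\left(\frac{(1+\epsilon_1^2)\log|\mathcal H|}{n}+\frac{\epsilon_1^4}{n}+\epsilon_0^2\right).$$

*Proof.* See Appendix B. □

**Remark 1.** If $\epsilon_1=O(1)$ and $\epsilon_0^2=O(1/n)$, the bound is $O(\log|\mathcal H|/n)$. This is the optimal order for finite classes even without shift (Tsybakov, 2003; Audibert, 2007).

**Corollary 1.** *Let $p_s$ and the loss be as in Theorem 1. Let $g_0$ belong to a known class $\mathcal G$ of functions with values in $[1/A,A]$. Suppose that, for some $s>1/4$ and every $k$, there is a $k$-dimensional space that approximates every member of $\mathcal G$ within $Ak^{-s}$ in $\|\cdot\|_\infty$. Then $n$ source points and $O(\log n)$ unlabeled target points suffice for*

$$\mathbb E\,\mathcal E(\hat f)\le C\log|\mathcal H|/n.$$

*Here the constants also depend on $\mathcal G$ and $\mu$.*

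*Proof.* See Appendix C. □

### 3.1 A Substitute for Derivative Vanishing

Fix a predictor $f$. Define the relative error $e=g_0/\hat g-1$ and the weighted residual $\rho=-p_s\hat g\,\mathbb E[\ell'(f(x),y)\mid x]$. The mixed derivative considered by Yu et al. is

$$\partial_g\partial_hL(f,\hat g)[v,g_0-\hat g]=-\langle e\rho,v\rangle.$$

We bound it in terms of a decrease in risk that the learner can obtain.

Choose $t_1,\dots,t_J>0$ with $\bar t=\sum_jt_j\le1/2$. For a word $I=(j_1,\dots,j_l)$, let $t_I=t_{j_1}\cdots t_{j_l}$, with $t_\emptyset=1$. Write $Ij$ for $I$ followed by $j$. Let $V_I\subset L_2(\mu)$ be finite-dimensional spaces with orthogonal projections $\Pi_I$, and define

$$T=\sum_{I\ne\emptyset}t_I\Pi_I,\qquad|\rho|_T^2=\langle\rho,T\rho\rangle,\qquad\sigma=\sum_{I\ne\emptyset}t_I\sqrt{\dim V_I}.\tag{1}$$

The operator $T$ is positive semidefinite, with norm at most $2\bar t\le1$. If $\sigma<\infty$, it has a symmetric kernel $K$ whose $L_2(\mu\otimes\mu)$ norm is at most $\sigma$.

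**Lemma 1** (Derivative domination). *Let $e=e_0+\sum_{j\ge1}e_j$. Suppose that $e_jV_I\subset V_{Ij}$ for all $I$ and $j\ge1$, and that $\sum_{j\ge1}\|e_j\|_\infty^2/t_j\le\kappa^2$. Then, for every bounded $\rho$ and every $v\in V_\emptyset$,*

$$|\langle e\rho,v\rangle|\le\|v\|\big(\kappa|\rho|_T+\|e_0\rho\|\big),\qquad|e\rho|_T\le\kappa|\rho|_T+\|e_0\rho\|.$$

*Proof.* See Appendix A. □

A step along $T\rho$ lowers the $\hat g$-weighted risk by about $|\rho|_T^2$. The second inequality shows that this gain persists under the unknown target distribution. The first shows that it pays for the mixed derivative. Estimating the step costs $\sigma^2/n$. So the cost is governed by the Hilbert–Schmidt norm of $T$, which can stay bounded while the trace diverges.

## 4 Effect of an Unknown Density Ratio for Hölder Classes

Let $\mathcal X=[0,1]^d$ with Lebesgue measure. Let $\mathcal P_\beta$ consist of all problems in which $p_s$ and $g_0$ take values in $[1/A,A]$ and $\|g_0\|_{C^\beta}\le A$. Here $C^\beta$ requires bounded derivatives up to order $\lceil\beta\rceil-1$, the highest being Hölder with exponent $\beta+1-\lceil\beta\rceil$. No smoothness is required of $p_s$ or of the labels.

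### 4.1 Square and Logistic Losses

**Theorem 2.** *Under Assumption 2, there is a learner that uses $n$ source points and no target points and satisfies, uniformly over $\mathcal P_\beta$,*

$$\mathbb E\,\mathcal E(\hat f)\le C\begin{cases}\log|\mathcal H|/n,&\beta>d/4,\\(\log^4n+\log^2|\mathcal H|)/n,&\beta=d/4,\\n^{-2\beta/(d-2\beta)}+\log^2|\mathcal H|/n,&\beta<d/4.\end{cases}$$

*Proof.* See Appendix C. □

### 4.2 Hinge Loss

**Theorem 3.** *Let $\ell(a,y)=(1-ay)_+$ with $y=\pm1$, and put $s=\min\{\beta/d,1/3\}$. There is a learner with values in $[-1,1]$ that uses $n$ source points and $n$ unlabeled target points and satisfies, uniformly over $\mathcal P_\beta$,*

$$\mathbb E\,\mathcal E(\hat f)\le C\big(\log|\mathcal H|/n\big)^{s/(1-s)}.$$

*Proof.* See Appendix D. □

For $\beta\ge d/3$ this is the no-shift rate $\sqrt{\log|\mathcal H|/n}$. If the hypotheses are binary, predicting a random sign with mean $\hat f(x)$ gives the same bound for the 0–1 loss.

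### 4.3 Lower Bounds

**Theorem 4.** *Let $\mathcal H$ be the constants in $[-1,1]$, and let $y=\pm1$. Put $q=2$ for the square and logistic losses and $q=1$ for the hinge loss. The learner receives $n$ labeled source points and $n$ unlabeled points from each domain. For all sufficiently large $n$:*

*(a) If $q\beta<d$, every learner has $\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-q\beta/(d-q\beta)}$.*

*(b) For each fixed $\zeta>0$, every learner with $\hat f\in\mathcal H$ has $\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E(\hat f)\ge c_\zeta\,n^{-(1+\zeta)q\beta/d}$.*

*Proof.* See Appendix E. □

Part (a) matches Theorem 2 up to constants when $\beta<d/4$. It also matches Theorem 3 when $\beta\le d/3$, because under the hinge loss it suffices to compete with the two constants $\pm1$. Appendix E shows further that the term $\epsilon_1^4/n$ in Theorem 1 is attained.

**Remark 2.** The usual rate for estimating a $\beta$-Hölder ratio is $n^{-\beta/(2\beta+d)}$. The thresholds $d/2$, $d/3$ and $d/4$ thus correspond to DRE rates $n^{-1/4}$, $n^{-1/5}$ and $n^{-1/6}$. For example, take the square loss, constant hypotheses and a Lipschitz ratio in three dimensions. Every two-step method has worst-case excess risk at least $n^{-2/3-o(1)}$. Theorem 2 gives $O(\log n/n)$ without any target data.

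## 5 Related Work

### 5.1 The Effect of Density Ratio Estimation Error

Cortes et al. (2008) bound the effect of weight errors through algorithmic stability. Yu et al. (2026) build on orthogonal statistical learning (Foster and Syrgkanis, 2023). The guarantees for doubly robust adaptation (Kato et al., 2023; Lee and Ma, 2025) reduce the effect of ratio errors by means of an accurate regression estimate or a well-specified model. We assume neither.

The strongest related results concern the estimation of functionals, such as the target risk of one hypothesis. Higher-order influence functions reach the root-$n$ rate when the smoothness indices of the two nuisance functions sum to at least $d/2$, given sufficient regularity of the design. That condition on the sum is necessary (Robins et al., 2008, 2009). Gu et al. (2026) and Gu (2026) remove the first-order stochastic error of a black-box learner, which gives the root-$n$ rate when that error is $O(n^{-1/4})$ and the approximation terms are negligible. Our thresholds lie below $d/2$ because competing with $\mathcal H$ does not require estimating the target risks of its members.

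### 5.2 Learning Outside the Hypothesis Class

Multi-group learning competes with $\mathcal H$ on many subpopulations without target data (Rothblum and Yona, 2021; Tosh and Hsu, 2022). Its bounds involve the log-cardinality or VC dimension of the group class. Residual corrections are the basic step of multiaccuracy boosting (Hébert-Johnson et al., 2018), which Kim et al. (2022) apply to covariate shift. Our correction is an unbiased estimate and needs no uniform convergence over the ratio class.

Several tools are borrowed. Moving from the empirical minimizer toward a competitor is the idea of Audibert's (2007) star algorithm, and the median of blocks is a standard way to amplify confidence. The sum over words in (1) adapts the Fock-space construction of contractive multipliers (Arveson, 1998). The exponent $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988). Our lower bound uses moment matching, as Zeng et al. (2024) do for treatment effects. Here we must also limit what the learner can gain by predicting labels.

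## 6 Conclusion

A fourth-order dependence on the ratio error holds under arbitrary misspecification once the learner may leave the hypothesis class. It yields the minimax rates for Hölder ratios, which two-step methods cannot attain when $\beta<d/2$.

Our guarantees hold in expectation and use two-sided density bounds. The algorithm enumerates $\mathcal H$, and we make no claim of computational efficiency. The exact logarithmic factor at $\beta=d/4$ remains open.

## Appendix

## A Proof of Lemma 1 and Two Auxiliary Lemmas

*Proof of Lemma 1.* Let $e'=e-e_0$. For a unit vector $\psi\in V_I$, the function $e_j\psi$ lies in $V_{Ij}$ and has norm at most $\|e_j\|_\infty$. Hence

$$|\langle e_j\rho,\psi\rangle|\le\|e_j\|_\infty\|\Pi_{Ij}\rho\|.$$

Summing over $j$ and applying Cauchy–Schwarz gives

$$\|\Pi_I(e'\rho)\|^2\le\kappa^2\sum_jt_j\|\Pi_{Ij}\rho\|^2.$$

Multiply by $t_I$ and sum over all words, including the empty one. Every nonempty word has the form $Ij$ in exactly one way, so

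$$\|\Pi_\emptyset(e'\rho)\|^2+|e'\rho|_T^2\le\kappa^2|\rho|_T^2.$$

Both claims follow by the triangle inequality, since $|e_0\rho|_T\le\|e_0\rho\|$. □

**Lemma 2** (Moments). *Let $T$ be any operator with a symmetric kernel $K$ of $L_2(\mu\otimes\mu)$ norm at most $\sigma$. Let $|R(x,y)|\le C$ and $\rho=p_s\,\mathbb E[R\mid x]$. For independent source samples $S,S'$ of size $m$, put*

$$u_S=\frac1m\sum_{(x,y)\in S}R(x,y)K(\cdot,x),\qquad\hat\Gamma=\frac1m\sum_{(x,y)\in S'}R(x,y)u_S(x).$$

*Then $\mathbb Eu_S=T\rho$ and $\mathbb E\hat\Gamma=\langle\rho,T\rho\rangle$, and*

$$\mathbb E\|u_S\|^2\le\|T\rho\|^2+\frac{C\sigma^2}m,\qquad\operatorname{Var}\hat\Gamma\le C\Big(\frac{\|T\rho\|^2}m+\frac{\sigma^2}{m^2}\Big).$$

*Proof.* The summands of $u_S$ are independent, with mean $T\rho$ and expected squared norm at most $C\sigma^2$. This proves the claims about $u_S$.

Given $S$, the statistic $\hat\Gamma$ has variance at most $C\|u_S\|^2/m$ and mean

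$$\langle\rho,u_S\rangle=\frac1m\sum_{(x,y)\in S}R(x,y)(T\rho)(x).$$

This conditional mean has expectation $\langle\rho,T\rho\rangle$ and variance at most $C\|T\rho\|^2/m$. □

From now on, write $\Delta_t(h)=L_t(h)-L_t(\hat h)$ and $\Delta(h)=L(h,\hat g)-L(\hat h,\hat g)$.

**Lemma 3** (Selection). *Suppose that numbers $B(h)\ge0$, determined by $S_1$, and a constant $r$ satisfy, for all $h$,*

$$\mathbb E\big[(|Z_h-B(h)|-B(h)/4)_+\mid S_1\big]\le r,\tag{2}$$

$$\mathbb E[L_t(F_h)\mid S_1]-L_t(\hat h)\le\tfrac12\Delta_t(h)-\tfrac34B(h)+r,\tag{3}$$

$$\mathbb E\max_h\big(|\hat\Delta(h)-\Delta_t(h)|-B(h)/4\big)_+\le r.\tag{4}$$

*Then Algorithm 1 has $\mathbb E\,\mathcal E(\hat f)\le19r$.*

*Proof.* Let $r_1$ be the maximum in (4), and let $r_2=\max_h(|\hat B(h)-B(h)|-B(h)/4)_+$. If a median leaves an interval, then so do at least half of the blocks. By (2) and Markov's inequality, for $z\ge8$,

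$$\Pr(r_2>zr)\le|\mathcal H|\,2^Mz^{-M/2}\le(8/z)^{M/2}\le(8/z)^2.$$

Thus $\mathbb Er_2\le16r$. By (3) and the definitions of $r_1,r_2$,

$$\begin{aligned}\mathbb E[L_t(\hat f)\mid S_1,S_2]-L_t(\hat h)&\le\tfrac12\hat\Delta(\tilde h)-\tfrac58B(\tilde h)+r+\tfrac12r_1\\&\le\tfrac12\big(\hat\Delta(\tilde h)-\hat B(\tilde h)\big)+r+\tfrac12(r_1+r_2).\end{aligned}$$

For any $h\in\mathcal H$, the choice of $\tilde h$ and the inequality $\hat\Delta(h)\ge0$ give

$$\tfrac12\big(\hat\Delta(\tilde h)-\hat B(\tilde h)\big)\le\hat\Delta(h)-\tfrac38B(h)+\tfrac12r_2\le\Delta_t(h)+r_1+\tfrac12r_2.$$

Take $h$ to minimize $L_t$, combine the two displays, and take expectations. □

## B Proof of Theorem 1

**Construction.** Put $\lambda=1/(8A^3)$ and $\kappa=\sqrt\lambda/16$. Let $e_j=w_j/\hat g$ for $j\ge0$, so that $e=g_0/\hat g-1=\sum_{j\ge0}e_j$. Set

$$t_j=2A^2\kappa^{-2}a_j\min\{\bar a,\ \epsilon_1k_j^{-1/4}\}.$$

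Then

$$\sum_{j\ge1}\frac{\|e_j\|_\infty^2}{t_j}\le\frac{\kappa^2}2\sum_ja_j\Big(\frac1{\bar a}+\frac{k_j^{1/4}}{\epsilon_1}\Big)=\kappa^2,\qquad\bar t\le C\bar a^2,\qquad\sum_jt_j\sqrt{k_j}\le C\epsilon_1^2.$$

In both cases of the theorem $\bar a\le c$. So $\bar a$ and $\bar t$ can be made as small as needed.

Fix $h$. Let $v=h-\hat h$ and $f_h=(h+\hat h)/2$. For $I=(j_1,\dots,j_l)$, take

$$V_\emptyset=\operatorname{span}\{v\},\qquad V_I=v\,\hat g^{-l}\operatorname{span}(W_{j_1}\cdots W_{j_l}).$$

These spaces satisfy the hypothesis of Lemma 1. In cases (a) and (b), respectively,

$$\sigma\le\sum_{l\ge1}\Big(\sum_jt_j\sqrt{k_j}\Big)^l,\qquad\sigma\le\sum_{l\ge1}lA^{l/2}\,\bar t^{\,l-1}\sum_jt_j\sqrt{k_j}.$$

For small $c$, either bound gives $\sigma\le C\epsilon_1^2$.

Apply Lemma 2 with $R=-\hat g(x)\ell'(f_h(x),y)$. Then $\|\rho\|_\infty\le A^3$ and $\|e_0\rho\|\le C\epsilon_0$. Let $\Gamma=|\rho|_T^2$, so that $\|T\rho\|^2\le2\bar t\,\Gamma$. Define

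$$B(h)=\lambda\|v\|^2+\Gamma,\qquad Z_h=\lambda\|v\|^2+\hat\Gamma,\qquad F_h=f_h+u_{S_3}.$$

**Condition (2).** Let $\xi=\hat\Gamma-\Gamma$. Lemma 2 gives $\mathbb E\xi^2\le C(\Gamma/m+\sigma^2/m^2)$. If $\Gamma\ge(1+\sigma)/m$, use $(|\xi|-\Gamma/4)_+\le\xi^2/\Gamma$. Otherwise use $\mathbb E|\xi|\le(\mathbb E\xi^2)^{1/2}$. In both cases the left side of (2) is at most $C(1+\sigma)/m$.

**Condition (3).** Strong convexity and $p_t\ge A^{-2}$ give

$$L_t(f_h)-L_t(\hat h)\le\tfrac12\Delta_t(h)-\lambda\|v\|^2.$$

Since $\ell'$ is Lipschitz,

$$L_t(f_h+u)\le L_t(f_h)-\langle(1+e)\rho,u\rangle+C\|u\|^2.$$

Take $u=u_{S_3}$ and use $|\langle e\rho,T\rho\rangle|\le|e\rho|_T|\rho|_T$. Lemmas 1 and 2 yield

$$\begin{aligned}\mathbb E[L_t(F_h)\mid S_1]-L_t(f_h)&\le-\Gamma+\sqrt\Gamma(\kappa\sqrt\Gamma+C\epsilon_0)+C\bar t\,\Gamma+C\sigma^2/n\\&\le-\tfrac34\Gamma+C(\epsilon_0^2+\sigma^2/n).\end{aligned}$$

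Adding the bound on $L_t(f_h)-L_t(\hat h)$ gives (3).

**Condition (4).** Pointwise, $|\ell(h,y)-\ell(\hat h,y)-\ell'(f_h,y)v|\le Av^2$ and $|v|\le2$. By Lemma 1,

$$\begin{aligned}|\Delta_t(h)-\Delta(h)|&\le|\langle e\rho,v\rangle|+C\int|e|v^2\,d\mu\\&\le\kappa\|v\|\sqrt\Gamma+C\bar a\|v\|^2+C\epsilon_0\|v\|\\&\le B(h)/8+C\epsilon_0^2.\end{aligned}$$

Next apply Bernstein's inequality to every pair of hypotheses. With probability at least $1-\delta$, for all $h$,

$$|\hat\Delta(h)-\Delta(h)|\le\lambda\|v\|^2/8+C\log(2|\mathcal H|^2/\delta)/n.$$

Integrating the tail bounds the left side of (4) by $C(\epsilon_0^2+\log|\mathcal H|/n)$.

Finally, $1/m\le C\log|\mathcal H|/n$ and $\sigma\le C\epsilon_1^2$. Lemma 3 completes the proof. □

## C Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Fix a large integer $j_0$. The class $\mathcal G$ is bounded and uniformly approximable by finite-dimensional spaces, so its closure in $L_\infty(\mu)$ is compact. On this closure, the identity map from $L_2(\mu)$ to $L_\infty(\mu)$ is therefore uniformly continuous. Choose $\alpha>0$ such that $\|g-g'\|\le\alpha$ implies $\|g-g'\|_\infty\le2^{-j_0s}$ on $\mathcal G$.

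The least-squares criterion $\frac12\mathbb E_sg^2-\mathbb E_tg$ of Kanamori et al. (2009) equals $\frac12\mathbb E_s(g-g_0)^2$ up to a constant. Minimize its empirical version over a fixed, sufficiently fine, finite net of $\mathcal G$. By Hoeffding's inequality, $O(\log n)$ points from each domain give $\|\hat g-g_0\|\le\alpha$ with probability at least $1-1/n$.

On this event, approximate $g_0-\hat g$ within $2A2^{-js}$ by an element $\phi_j$ of the given $2^j$-dimensional space. Use the components $\phi_{j_0}$ and $\phi_j-\phi_{j-1}$ for $j_0<j\le J$. They satisfy Definition 1 with $k_j=2^{j+1}$ and $a_j=C2^{-js}$, where $C$ does not depend on $j_0$. Hence

$$\epsilon_1\le C2^{-j_0(s-1/4)}\le c$$

for large $j_0$. Choose $J$ so that $\epsilon_0^2\le1/n$, and apply Theorem 1(a) to the remaining source points. On the failure event the same theorem applies with $w_0=g_0-\hat g$ and $\epsilon_0=A$, so this event contributes $C/n$. □

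*Proof of Theorem 2.* Divide $[0,1]^d$ into $N^d$ equal cubes. Condition both domains on one cube $Q$, and rescale it to $[0,1]^d$. The new source density and the new ratio $g_Q$ take values in $[A^{-2},A^2]$.

The ratio $g_Q$ is the rescaled $g_0$ divided by its source average over $Q$. By continuity, that average is a value of $g_0$ in $Q$. Therefore

$$\|g_Q-1\|_{C^\beta}\le CN^{-\min\{\beta,1\}}.$$

Take $\hat g=1$. Let $W_j$ be the polynomials of degree less than $2^j$ in each variable, so that $k_j=2^{jd}$. Jackson's theorem states that every $f\in C^\beta([0,1]^d)$ is within $C2^{-j\beta}\|f\|_{C^\beta}$ of $W_j$ in the supremum norm. Telescoping gives Definition 1 with

$$a_j=CN^{-\min\{\beta,1\}}2^{-j\beta},\qquad\epsilon_0\le C2^{-J\beta},\qquad\epsilon_1\le C\sum_{j\le J}2^{j(d/4-\beta)}.$$

A product of $l$ of these spaces has dimension at most $l^d\max_ik_{j_i}$. So Theorem 1(b) applies, with $\max\{A^2,2^d\}$ in place of $A$, once $N$ is a large constant.

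Choose $J$ as follows.

- For $\beta\ge d/4$, take $2^{2J\beta}\asymp n$. Then $\epsilon_1\le C$ if $\beta>d/4$, and $\epsilon_1\le C\log n$ if $\beta=d/4$.
- For $\beta<d/4$, take $2^{J(d-2\beta)}\asymp n$. Then $\epsilon_1^4/n+\epsilon_0^2\le Cn^{-2\beta/(d-2\beta)}$.

For $\beta\le d/4$, also use $2\epsilon_1^2\log|\mathcal H|\le\epsilon_1^4+\log^2|\mathcal H|$.

Run Algorithm 1 on the first $\lfloor n/(2AN^d)\rfloor$ points in each cube. A cube has fewer points with probability at most $e^{-cn}$, and in that case we use any hypothesis there. The global excess risk is at most the target-weighted average of the excess risks on the cubes. □

## D Proof of Theorem 3

Since Hölder classes are nested, we may assume $\beta=sd$. Put $\tau=m^{-s/(1-s)}$, so that $\tau\ge m^{-1/2}$. We verify Lemma 3 with $r=C\tau$. The new difficulty is that the corrected prediction must stay in $[-1,1]$, where the loss is linear.

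Level $j$ of the dyadic partition has $k_j=2^{jd}$ cubes. Choose $j_0$ with $k_{j_0}\asymp m^{1/2}$, and call the cubes of that level *coarse*. Let $J$ be the largest level with $k_J\le c_1m/\tau$. The small constant $c_1$ is fixed in Step 3. Note that $(m/\tau)^{-s}=\tau$.

**Step 1: the ratio estimate.** Let $P_j$ be the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cube of level $j$. Set aside $m$ points from each domain, which affects only constants. Let $\hat g$ minimize the empirical version of $\frac12\mathbb E_sg^2-\mathbb E_tg$ over $P_{j_0}$.

On each coarse cube, write the normal equations in rescaled coordinates and multiply them by $k_{j_0}$. The population matrix has fixed size and eigenvalues in $[c,C]$. So the population solution is a projection of $g_0$ that is bounded in the supremum norm and reproduces polynomials. By Taylor's theorem, it is within $Ck_{j_0}^{-s}$ of $g_0$.

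By Bernstein's inequality, each entry of the equations is estimated within $m^{-1/5}\le Ck_{j_0}^{-s}$, except with probability $2\exp(-cm^{1/10})$. Hence $\|\hat g-g_0\|_\infty\le Ck_{j_0}^{-s}$ with probability at least $1-C/m$.

Our output is always bounded, as we return any hypothesis if $\hat g$ is undefined or leaves $[1/(2A),2A]$. We may therefore condition on the event above. Telescoping piecewise Taylor approximations gives

$$e=g_0/\hat g-1=e_0+\sum_{j=j_0}^Je_j,\qquad e_j\in P_j/\hat g,\qquad\|e_j\|_\infty\le Ck_j^{-s},\qquad\|e_0\|_\infty\le C\tau.$$

**Step 2: the operator.** For $j_0\le j\le J$, let $t_j=C_1k_j^{-2s}(J-j+1)^2$. Choose $C_1$ so that $\sum_j\|e_j\|_\infty^2/t_j\le\kappa^2$ with $\kappa=1/16$. Then $\bar t\le Cm^{-s}\log^2m$.

Let $V_\emptyset$ be the constants. For a word $I$ of length $l$ with largest letter $j$, let $V_I$ be $\hat g^{-l}$ times the piecewise polynomials of degree at most $l\lceil\beta\rceil$ on level $j$. Then $e_jV_I\subset V_{Ij}$ for all $I$ and $j$. Define $T$ by (1). It acts separately on each coarse cube.

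On a cube of volume $1/k$, a polynomial of degree $D$ has supremum at most $(D+1)^d\sqrt k$ times its $L_2$ norm, as the Legendre expansion shows. So $V_I$ has an orthonormal basis with at most $C^l$ elements supported on each cube of level $j$, each bounded by $C^l\sqrt{k_j}$. Since $\bar t\to0$, the words with largest letter $j$ satisfy

$$\sum_IC^lt_I\le t_j\sum_llC^l\bar t^{\,l-1}\le C't_j.$$

Consequently,

$$|K(x,x')|\le C\sum_jt_jk_j\,\mathbf 1\{x,x'\text{ share a cube of level }j\}.\tag{5}$$

The same estimates give, for some $\alpha>0$,

$$\sigma\le C\sum_jt_j\sqrt{k_j}\le C\big(m^{1/4-s}+\tau^{3/2}\sqrt m\big)\log^3m\le\tau m^{1/2-\alpha}.\tag{6}$$

The middle bound evaluates $k_j^{1/2-2s}$ at $j_0$ and $J$. The last uses $s^2/(1-s)<1/4$.

Fix $h$. Let $v=h-\hat h$, $f_h=(h+\hat h)/2$ and $R=\hat g(x)yv(x)/2$. Define $\rho$ and $u_S$ as in Lemma 2. For $|U|\le1$, the function $f_h+vU/2$ lies between $\hat h$ and $h$. Linearity of the loss gives

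$$L_t(f_h+vU/2)-L_t(\hat h)=\tfrac12\Delta_t(h)-\langle(1+e)\rho,U\rangle,\qquad\Delta_t(h)-\Delta(h)=-2\langle e,\rho\rangle.\tag{7}$$

**Step 3: uniform control of the noise.** We claim that, for $|S|=m$,

$$\Pr\big(\|u_S-T\rho\|_\infty>\tau/20\big)\le C/m.\tag{8}$$

For a large constant $D$, the words longer than $D$ contribute at most $Ck_J\sum_{l>D}(C\bar t)^l\le1/m$. Consider a shorter word with largest letter $j$. Apply Bernstein's inequality to its basis coefficients, and take a union bound over all such words. With probability at least $1-1/m$, each word contributes at most

$$Ct_I\Big(\sqrt{k_j\log m/m}+k_j\log m/m\Big).$$

Summed over the levels with $k_j<m^{1+s/2}$, this is $o(\tau)$. Here we use (6) and $1+s/2<1/(1-s)$.

Let $k$ be the number of cubes in the first remaining level, and let $q_0=\lceil4/s\rceil$. Some cube of that level contains more than $q_0$ points with probability at most $k(Am/k)^{q_0+1}\le C/m$. Otherwise, each remaining word contributes at most $Ct_Ik_j/m$. These contributions total at most

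$$C\sum_jt_jk_j/m\le Ck_J^{1-2s}/m\le Cc_1^{1-2s}\tau,$$

with $C$ independent of $c_1$. Choosing $c_1$ small proves (8).

**Step 4: local step sizes.** For a coarse cube $Q$, write $\operatorname{av}_Q$ for the average over $Q$, and set

$$\gamma_Q^2=\operatorname{av}_Q(\rho\,T\rho),\qquad\Lambda_Q=\tau+\sup_Q|T\rho|,\qquad B(h)=\frac1{k_{j_0}}\sum_Q\frac{\gamma_Q^2}{2\Lambda_Q}.$$

Then $B(h)\le\|\rho\|_\infty\le2A^2$. Lemma 1, applied to the normalized measure on $Q$, gives

$$|\operatorname{av}_Q(e\rho)|\le\gamma_Q/16+C\tau,\qquad\operatorname{av}_Q\big((1+e)\rho\,T\rho\big)\ge\tfrac78\gamma_Q^2-C\tau^2.\tag{9}$$

To bound $\Lambda_Q$, put $\omega=1/(2-3s)$ and split $T=T'+T''$. The part $T'$, with kernel $K'$, collects the words whose largest letter $j$ has $k_j\le m^\omega$. Since $\omega(1-2s)<1/2$, the proof of (5) gives $K'(x,x)\le k_{j_0}$. For $x\in Q$, Cauchy–Schwarz yields

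$$|T'\rho(x)|^2\le K'(x,x)\int_Q\rho\,T'\rho\,d\mu\le\gamma_Q^2.$$

Since $2\omega>1/(1-s)$, we also have $\|T''\rho\|_\infty\le Cm^{-2s\omega}\log^2m\le\tau$. Therefore $\Lambda_Q\le\gamma_Q+2\tau$, which implies $\gamma_Q^2/\Lambda_Q\ge\gamma_Q-2\tau$. Averaging gives

$$\frac1{k_{j_0}}\sum_Q\gamma_Q\le2B(h)+2\tau.\tag{10}$$

From independent samples $S^0,S$ of size $m$, define

$$\hat\Lambda_Q=\tau+\sup_Q|u_{S^0}|,\qquad U=u_S/(2\hat\Lambda_Q)\quad\text{on }Q.$$

Let $F_h=f_h+v\bar U/2$, where $\bar U$ is $U$ clipped to $[-1,1]$. Let $Z_h$ be the average of $RU$ over a third sample of size $m$, clipped to $[0,2A^2]$.

**Step 5: the conditions of Lemma 3.** Call a sample *good* if it avoids the event in (8). If $S^0$ is good, then $|\hat\Lambda_Q/\Lambda_Q-1|\le1/20$ for all $Q$.

For (2), condition on a good $S^0$. Apply Lemma 2 to the symmetric operator that equals $T/(2\hat\Lambda_Q)$ on each $Q$. Its kernel has norm at most $\sigma/\tau$, and it maps $\rho$ to a function bounded by $1$. Before clipping, $Z_h$ thus has mean within $B(h)/19$ of $B(h)$. By (6), its variance is at most $C/m$. Clipping only moves it closer to $B(h)$, and a bad $S^0$ contributes $C/m$. So (2) holds with $C/\sqrt m\le C\tau$.

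For (3), use (9) and $\hat\Lambda_Q\ge\tau$ to get

$$\mathbb E\big[\langle(1+e)\rho,U\rangle\mid S^0\big]\ge\tfrac56B(h)\,\mathbf 1\{S^0\text{ is good}\}-C\tau.$$

If both samples are good, then $\bar U=U$. By (5), the bound $\int|U|\,d\mu\le C/\tau$ always holds. Clipping therefore changes the expectation by at most $C/(m\tau)\le C\tau$. Now (7) gives (3).

For (4), combine (7), (9) and (10) to get $|\Delta_t(h)-\Delta(h)|\le B(h)/4+C\tau$. Hoeffding's inequality gives

$$\mathbb E\max_h|\hat\Delta(h)-\Delta(h)|\le C\sqrt{\log|\mathcal H|/n}\le C\tau.$$

Lemma 3 and $m\asymp n/\log|\mathcal H|$ complete the proof. □

## E Proof of Theorem 4

**The problems.** Divide $[0,1]^d$ into $k=N^d$ equal cubes, where $k\ge n^{1+\zeta}$ for a fixed $\zeta>0$. Fix a smooth $\varphi\ne0$ supported inside the left half of the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_i$ be its rescaled copy on cube $i$, and let $\gamma=c_0k^{-\beta/d}$.

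Cube $i$ has parameters $z_i\in[1/2,3/2]$ and $\chi_i,\xi_i\in\{\pm1\}$. Let $p_s=z_i$ on its left half and $p_s=2-z_i$ on its right half. On the cube, set

$$g_0=1+\gamma\chi_i\varphi_i,\qquad\mathbb E[y\mid x]=\frac{\chi_i\xi_i\varphi_i(x)}{4z_i}.$$

For small $c_0$, these problems belong to $\mathcal P_\beta$. Every cube has mass $1/k$ in both domains. The target mean of the label is

$$\theta=\mathbb E_t[y]=\frac{\gamma\|\varphi\|^2}{4k}\sum_i\xi_i.$$

**The prior.** Fix an integer $D$ and distinct points $z^{(0)},\dots,z^{(D)}\in[1/2,3/2]$. Their Vandermonde matrix is invertible, so there are numbers $\pi_j$ with

$$\sum_j|\pi_j|=1,\qquad\sum_j\pi_j=\eta>0,\qquad\sum_j\pi_j(z^{(j)})^a=0\quad(1\le a\le D).$$

Draw one uniform sign $\varsigma$. Given $\varsigma$, draw the cubes independently. In each cube, take $(z,\xi)=(z^{(j)},\varsigma\operatorname{sign}\pi_j)$ with probability $|\pi_j|$, and let $\chi$ be an independent uniform sign. Then

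$$\mathbb E[\xi\mid\varsigma]=\varsigma\eta,\qquad\mathbb E[\xi z^a\mid\varsigma]=0\quad(1\le a\le D).\tag{11}$$

By Jensen's inequality, $\mathbb E|\theta|^q\ge c\gamma^q$. From here on, constants may depend on $D$.

**The data hide $\varsigma$.** The cube indices of the $3n$ observations are uniform and independent of all parameters. Let $\Omega$ be the event that no cube receives more than $D$ observations. Choose $D$, depending on $\zeta,\beta,d$, so large that

$$\Pr(\Omega^c)\le k(3n/k)^{D+1}=o(\gamma^2).$$

Given its cube, the density of any observation is a linear combination of $1$, $z$, $\chi z$ and $\chi\xi$. The coefficients depend only on the observation. On $\Omega$, the likelihood within one cube is therefore a linear combination of monomials

$$z^{a_1}(\chi z)^{a_2}(\chi\xi)^{a_3},\qquad a_1+a_2+a_3\le D.$$

Consider the expectation of such a monomial given $\varsigma$.

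- If $a_2+a_3$ is odd, it vanishes because $\chi$ is uniform.
- If $a_2$ and $a_3$ are both odd, it vanishes by (11).
- If both are even, it does not depend on $\varsigma$.

Thus, on $\Omega$, the posterior law of $\varsigma$ is uniform. In a cube with no observations, the parameters keep their prior law given $\varsigma$. In such a cube, both $\xi_i$ and $p_t(x)\mathbb E[y\mid x]$ therefore have posterior mean zero.

**The comparator.** For a constant $a\in[-1,1]$,

$$L_t(a)-L_t(0)=\Phi(a)-c_\ell\,a\theta.\tag{12}$$

The pair $(\Phi(a),c_\ell)$ is $(a^2,2)$ for the square loss, $(\log\cosh(a/2),1/2)$ for the logistic loss, and $(0,1)$ for the hinge loss. In each case, the minimum of (12) over $a$ lies between $-C|\theta|^q$ and $-c|\theta|^q$. Hence

$$\mathbb E\Big[L_t(0)-\inf_{h\in\mathcal H}L_t(h)\Big]\ge c\gamma^q.\tag{13}$$

**Part (a).** Each loss is convex and satisfies $\ell(a,y)=\ell(-a,-y)$. On $\Omega$, predicting $0$ therefore minimizes the posterior risk at every point of an unobserved cube. The observed cubes have total volume at most $3n/k$. On them, and on $\Omega^c$, nonnegativity of the loss limits the pointwise improvement over $0$ to a constant. With (13), this gives

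$$\mathbb E\,\mathcal E(\hat f)\ge c\gamma^q-Cn/k-o(\gamma^2).$$

Take $k\asymp C_2n^{d/(d-q\beta)}$, which corresponds to $\zeta=q\beta/(d-q\beta)$. For a large constant $C_2$, the right side is at least $c\gamma^q/2\asymp n^{-q\beta/(d-q\beta)}$.

**Part (b).** Let $\bar\theta$ be the posterior mean of $\theta$. Then $|\bar\theta|\le3\gamma n/k$ on $\Omega$, and $|\bar\theta|\le\gamma$ always. If $\hat f\in\mathcal H$, then (12) gives

$$\mathbb E[L_t(\hat f)-L_t(0)]\ge-C\,\mathbb E|\bar\theta|^q=-o(\gamma^q).$$

Add (13) and take $k\asymp n^{1+\zeta}$. In both parts, the worst-case risk is at least the Bayes risk. □

**Sharpness of Theorem 1.** Use the problems of part (a) with $q=2$ and $\beta<d/4$, and let $\mathcal H$ be a $1/n$-grid of constants. Theorem 1(b) applies with $\hat g=1$, $J=1$, $W_1=\operatorname{span}\{\varphi_i\}$, $k_1=k$, $a_1=\gamma$ and $\epsilon_0=0$. Here $\epsilon_1$ grows polynomially in $n$, and

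$$\epsilon_1^4/n=\gamma^4k/n\asymp\gamma^2.$$

This is the order of the lower bound just proved. No learner can therefore improve the term $\epsilon_1^4/n$ by more than a constant factor on these problems.
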